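\documentclass[10pt]{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Convex Reformulations of ReLU Networks \\ of Arbitrary Architecture via Bounded Skeletons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that training a ReLU network on any directed acyclic graph under the squared loss has an exact generalized completely positive reformulation whose lifted dimension depends only on the number $n$ of samples and the number $q$ of outputs. Depth, width, connectivity and input dimension do not affect it. The reason is a representer theorem: whatever such a network computes on the data can be approximated arbitrarily well by a subdivision, inside the same graph, of a network of size bounded in terms of $n$ and $q$. It follows that for fixed $n$ and $q$ the optimal value can be compared with any rational number in polynomial time. The dependence on $n$ is necessarily exponential. Some architectures need $2^{\Omega(n)}$ neurons to fit $n$ samples, and training is NP-hard when the number of samples is logarithmic in the size of the network. Our general upper bound grows very fast, but it improves to a nearly optimal $q\,2^{O(n\log n)}$ when hidden neurons have out-degree one.
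\end{abstract}

\section{Introduction}

An \emph{architecture} is a simple directed acyclic graph $G$ with $d$ input neurons, which have no parents, and $q$ output neurons, which have no children. The other neurons are hidden. Given data $X\in\R^{d\times n}$, each neuron $v$ takes a value $h_v\in\R^n$. The inputs carry the rows of $X$, and a hidden neuron computes
\[
    h_v=\Big(\sum_{u\to v}w_{uv}h_u+b_v\one\Big)_+ .
\]
The outputs compute the same expression without the positive part, and their values are the rows of $\hat Y(w,b)$. For targets $Y\in\R^{q\times n}$, we study the problem
\begin{equation}\label{eq:train}
    \inf_{w,b}~\frac1{2n}\bigl\|\hat Y(w,b)-Y\bigr\|_F^2 .
\end{equation}
This model includes fully connected networks, pruned networks and networks with trainable skip connections. The infimum need not be attained \citep{le2023optimum}.

For fully connected \emph{linear} networks, \citet{prakhya2026} give an exact convex reformulation whose lifted dimension does not grow with the network. They start from the fact that such a network collapses to two layers. No such collapse is available for \eqref{eq:train}. Linear dependence limits each neuron to $n-1$ useful parents, but the resulting bound on the number of neurons is exponential in the depth.

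We show that a bound independent of the network holds nevertheless. On $n$ samples, every ReLU architecture can be replaced by a finite family of small networks, which we call its skeletons. This yields an exact convex program whose lifted dimension depends only on $n$ and $q$, and a polynomial-time algorithm when these are fixed. We also show that the skeletons must sometimes be exponentially large in $n$. The same construction makes training NP-hard with logarithmically many samples.

\subsection{Related Work}

Exact convex formulations are known for two-layer ReLU networks with weight decay \citep{pilanci2020} and for parallel three-layer networks \citep{ergen2021}. \citet{prakhya2025} give a completely positive formulation for wide two-layer networks. These results concern particular architectures of sufficient width. The linear programs of \citet{bienstock2023} cover general architectures, but they are approximate and their size is exponential in the number of parameters. Any fixed network can be described by quadratic equations and then lifted by the methods of \citet{burer2009} and \citet{bai2016}, at a size that grows with the network. Our lifting step uses those methods, in the complementarity form of \citet{prakhya2026}. The new part is the reduction that precedes it.

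Representer theorems bound the width of optimal shallow networks in terms of $n$ \citep{rosset2007,bach2017}, and there are similar bounds for each layer of a deep fully connected network \citep{shenouda2024}. Memorization results construct particular small networks that interpolate the data \citep{yun2019,vardi2022}. In our setting the graph is prescribed, and it may be arbitrarily large without being able to interpolate.

Training with a prescribed graph is $\exists\R$-complete even for linear activations \citep{abrahamsen2021}. For ReLU networks it is hard already for fully connected shallow networks in fixed dimension \citep{bertschinger2023,froese2023}. In these reductions the number of samples grows polynomially with the instance. The algorithms of \citet{arora2018} and \citet{brand2023} treat networks of constant size and any number of samples, the latter when hidden neurons have out-degree one. We treat the opposite regime, in which the network is unrestricted and the sample is small. We are not aware of an earlier size bound or polynomial-time algorithm for arbitrary ReLU architectures on a fixed number of samples.

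Two ideas in the proof come from elsewhere. Computing along a narrow path by successive maxima and minima is in the spirit of \citet{hanin2017}. The alternative between a linkage that makes an edge redundant and a small separator is modeled on the irrelevant-vertex method of \citet{robertson1995}.

\subsection{Notation}

We write $\F(G,X)\subseteq\R^{q\times n}$ for the set of all matrices $\hat Y(w,b)$, and $\overline{\F}(G,X)$ for its closure. The number of neurons is $|G|$. All paths are directed, and a \emph{merge} is a neuron with at least two parents. Scalar functions act on vectors entrywise, and $\circ$ is the entrywise product. A vector is \emph{injective} if its entries are distinct. The cone of positive semidefinite matrices of order $k$ is $\mathbb{S}^k_+$. We assume $n\ge2$ throughout.

We use two elementary facts repeatedly. First, a neuron with a large bias acts linearly on the data, and its children can subtract that bias. Second, every composition of scalar affine maps and ReLUs has the form
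\begin{equation}\label{eq:clamp}
    t\mapsto\min\{\max\{\lambda t+\kappa,\ m_-\},\ m_+\},\qquad m_-\le m_+,
\end{equation}
where $m_-=-\infty$ and $m_+=+\infty$ are allowed. Two neurons in series compute any such map up to an affine transformation.

\section{Exact Convex Reformulation}

We begin with the two notions needed to state the results.

\begin{definition}
For a closed convex cone $\mathbb{K}\subseteq\R^p$, the \emph{$\mathbb{K}$-completely-positive cone} is $\mathcal{CP}_{\mathbb{K}}:=\operatorname{conv}\{zz^\top:z\in\mathbb{K}\}$.
\end{definition}

\begin{definition}
An architecture $H$ is a \emph{skeleton} of $G$ if a subdivision of $H$ is a subgraph of $G$, in such a way that the inputs of $H$ are inputs of $G$, its hidden neurons are hidden in $G$, and the two have the same outputs. We denote by $\mathcal{H}_s(G)$ the set of skeletons with at most $s$ neurons.
\end{definition}

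Since the subdividing neurons can act linearly, every skeleton satisfies $\F(H,X)\subseteq\F(G,X)$. Our main result is a converse.

\begin{theorem}[Bounded skeletons]\label{thm:skeleton}
There is a computable function $s=s(n,q)$ such that, for every architecture $G$ with $q$ outputs and every data matrix $X$ with $n$ columns,
\begin{equation}\label{eq:union}
    \overline{\F}(G,X)=\bigcup_{H\in\mathcal{H}_s(G)}\overline{\F}(H,X).
\end{equation}
Moreover, \eqref{eq:union} holds
\begin{enumerate}[label=(\alph*),nosep]
    \item with $s=q\,2^{O(n\log n)}$ if every hidden neuron has at most one child;
    \item with $s=O(n^8)$ if $q=1$ and every row of $X$ is injective.
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact CP reformulation]\label{thm:lift}
Let $s$ satisfy \eqref{eq:union}. There are an integer $k=O(s^2+sn)$, a polyhedral cone $\mathcal{P}$ in dimension at most $k$, and matrices $\mathcal{L}$ and $\mathcal{R}_Y$ such that \eqref{eq:train} has the same optimal value as
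\begin{equation}\label{eq:lift}
\begin{aligned}
    \inf_Z\quad&\frac1{2n}\langle\mathcal{R}_Y^\top\mathcal{R}_Y,Z\rangle\\
    \mathrm{s.t.}\quad&Z_{00}=1,\qquad\langle\mathcal{L}^\top\mathcal{L},Z\rangle=0,\qquad\operatorname{tr}(Z_{13})=0,\\
    &Z\in\mathcal{CP}_{\mathbb{K}},\qquad\mathbb{K}:=\mathcal{P}\times\operatorname{vec}(\mathbb{S}^k_+)\times\operatorname{vec}(\mathbb{S}^k_+)\times\operatorname{vec}(\mathbb{S}^k_+).
\end{aligned}
\end{equation}
Here $Z_{00}$ is the first diagonal entry, and $Z_{13}$ is the block pairing the first and third semidefinite factors. The pair $(G,X)$ enters only through $\mathcal{P}$, and $Y$ only through the objective.

For fixed $n$ and $q$, $s=s(n,q)$ and rational data, the program can be constructed in polynomial time, and one can decide in polynomial time whether its value is at most a given rational number.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
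The following statements hold for architectures with one output.
\begin{enumerate}[label=(\alph*),nosep]
    \item For every $D\ge1$ there are an architecture $G$ whose hidden neurons have one child each, and data with $n=14D+2$, such that $Y\in\F(G,X)$, while every skeleton with fewer than $2^D-1$ neurons has $\|\hat Y-Y\|_F\ge1$ for all parameters.
    \item It is NP-hard to distinguish $Y\in\F(G,X)$ from $\inf\|\hat Y-Y\|_F\ge1$, even when $n$ and $d$ are $O(\log|G|)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Size of the lifted formulation]
The variable $Z$ has order polynomial in $s$ and $n$, although the number of generators of $\mathcal{P}$ can be much larger. In case (a) of Theorem~\ref{thm:skeleton}, the bound on $s$ is optimal up to the logarithm in the exponent. For general graphs our function $s$ comes from a double recursion of Ackermann type, so the result is structural and the algorithm is not practical.
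\end{remark}

\begin{remark}[Role of the activation]
Theorem~\ref{thm:skeleton} fails for the leaky ReLU with slopes $1/2$ and $1$. Take a path with $N$ hidden neurons and the samples $0,1,2$. The ratios $(\hat y_3-\hat y_2)/(\hat y_2-\hat y_1)$ of its nonconstant outputs fill exactly the interval $[2^{-N},2^N]$, so no shorter path has the same closure.
\end{remark}

The proof of Theorem~\ref{thm:skeleton} has three parts. We first pass to an approximate realization with as few edges as possible. We then show that a path with many informative side inputs can produce any vector, so that a region whose exits all lie on such paths has a redundant edge. Menger's theorem and a double induction turn this into a bound on the number of merges. The last two subsections prove Theorems~\ref{thm:lift} and~\ref{thm:lower}.

\subsection{Sparsest Realizations}

Fix $Y^*\in\F(G,X)$ and $\varepsilon>0$. Call parameters \emph{admissible} if every entry of $\hat Y-Y^*$ is less than $\varepsilon$ in absolute value. After shifting the output biases, we may assume that all entries of $Y^*$ exceed $\varepsilon$. Applying a ReLU at the outputs then leaves the admissible set unchanged, so we treat all non-input neurons as ReLU neurons.

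Choose admissible parameters with the fewest nonzero weights. Delete the edges of weight zero, and then the isolated neurons other than outputs. By minimality, every remaining neuron has a path to an output. Until the end of the proof of Theorem~\ref{thm:skeleton}, all graph notions refer to this subgraph.

The admissible set is open. Going through the neurons in topological order, we can therefore perturb the remaining weights and the biases so that each preactivation has no zero entry and distinguishes any two samples that some parent distinguishes. This gives the following property.
\begin{itemize}
    \item[(P)] If a non-input neuron takes equal values on two samples, then either its preactivation is strictly negative on both, or each of its parents takes equal values on them.
\end{itemize}

\begin{lemma}\label{lem:parents}
Every neuron has at most $n-1$ parents, and no parent is constant on the samples.
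\end{lemma}

\begin{proof}
A linear dependence among $\one$ and the values of the parents would allow us to remove an edge.
\end{proof}

A \emph{chain} is a path $p_1,\dots,p_M$ of non-input neurons in which $p_1,\dots,p_{M-1}$ have one child each. Its \emph{side edges} are the edges that enter it from other neurons.

\begin{lemma}\label{lem:chain}
Every chain has at most $2n^2$ side edges, and hence at most $2n^2$ merges.
\end{lemma}

\begin{proof}
The rest of the network sees only $h_{p_M}$, so it suffices to reproduce this vector with $2n^2$ side edges. Write $h_{p_j}=(a_jh_{p_{j-1}}+g_j)_+$, where $h_{p_0}=0$, $a_1=1$, all $a_j$ are nonzero, and $g_j$ collects the side edges and the bias. Put
\[
    \sigma_j=\sum_{l\le j}\frac{g_l}{a_1\cdots a_l},\qquad\xi_j=\frac{h_{p_j}}{a_1\cdots a_j}-\sigma_j .
\]
Then $\xi_0=0$, and $\xi_j$ equals $\max\{\xi_{j-1},-\sigma_j\}$ or $\min\{\xi_{j-1},-\sigma_j\}$, according as $a_1\cdots a_j$ is positive or negative. We call this operation gate $j$. Skipping it, that is, setting $\xi_j=\xi_{j-1}$, amounts to letting $p_j$ act linearly.

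Restrict attention to one sample, and let $\eta$ be its entry of $\xi_M$. Let $j$ be the least index such that $\xi_l\ge\eta$ for all $l\ge j$. If $j>0$, then gate $j$ is a maximum with $-\sigma_j\ge\eta$. Every minimum gate $l>j$ has $-\sigma_l\ge\eta$. Hence the final value stays at least $\eta$ if we skip any set of gates other than $j$. Symmetrically, one gate suffices to keep it at most $\eta$.

Keep these gates for all samples, together with gate $M$, and skip the others. The kept gates cut the chain into at most $2n+1$ segments, and the result depends only on the increment of $\sigma$ over each segment. That increment is a linear combination of $\one$ and the values on the side edges of the segment, so $n-1$ of these edges suffice. Finally, $(2n+1)(n-1)\le2n^2$.
\end{proof}

\subsection{Interpolation along Paths}

The next lemma gives two ways of producing an arbitrary vector. A \emph{truncation} is the identity or a map $\max\{\cdot,\theta\}$ or $\min\{\cdot,\theta\}$ with $\theta\in\R$.

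\begin{lemma}\label{lem:interp}
Let $r\le n$, and let $y\in\R^r$ be positive.
\begin{enumerate}[label=(\roman*),nosep]
    \item For any injective $z_1,\dots,z_{2n}\in\R^r$, there are truncations $c_j$ and scalars $\beta_j$ such that the recursion $x_0=0$, $x_j=c_j(x_{j-1})+\beta_jz_j$ ends with $x_{2n}=y$.
    \item If $x\in\R^r$ is injective and $\min_ix_i>\max_iy_i$, then $n$ maps of the form $t\mapsto t+\beta(t-\theta)_+$ take $x$ to $y$ through positive vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A box is a product of nonempty closed intervals, possibly unbounded. We claim that for every box $B\ne\R^r$ and every injective $z$, there are a truncation $c$, a scalar $\beta$ and a box $B'$ with fewer finite endpoints such that $c(B')+\beta z\subseteq B$.

Among the indices with $B_i\ne\R$, let $i$ maximize $z_i$. Suppose that $B_i$ has a finite upper endpoint $a$; the other case is symmetric. Take $\beta$ so negative that $\theta:=a-\beta z_i$ exceeds every finite endpoint of the intervals $B'_l:=B_l-\beta z_l$ with $l\ne i$. Let $B'_i:=(B_i-\beta z_i)\cup[\theta,\infty)$. The map $c=\min\{\cdot,\theta\}$ sends $B'_i$ into $B_i-\beta z_i$ and each other $B'_l$ into itself. This proves the claim.

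Apply the claim to $B=\{y\}$ with $z_{2n}$, then to the resulting box with $z_{2n-1}$, and so on. After at most $2r$ steps the box is $\R^r$, and the earlier steps can be chosen arbitrarily.

(ii) With $\theta$ between the two largest entries, such a map moves the largest entry to any value and fixes the others. Move it to its target. The largest entry is now one that has not been moved, and we repeat.
\end{proof}

To apply the lemma inside the network, we record which samples a region is able to distinguish.

\begin{definition}
A \emph{zone} is a nonempty set $U$ of non-input neurons. Its \emph{entries} are the neurons outside $U$ with a child in $U$. Its \emph{exits} are the neurons of $U$ that are outputs or have a child outside $U$.

Let $\pi_U$ be the partition in which two samples are equivalent if every entry takes equal values on them. The \emph{rank} of $U$ is the number of classes of $\pi_U$. For $v\in U$, define $\pi_U(v)$ in the same way, using only the entries that reach $v$ by a path whose other neurons lie in $U$.

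The \emph{core} of $U$ is $A=\{v\in U:\pi_U(v)=\pi_U\}$. A \emph{junction} is a neuron of $A$ with at least two parents in $A$.
\end{definition}

Every zone has an exit. The value $h_v$ is constant on the classes of $\pi_U(v)$. This partition can only become finer along an edge of $U$, so a path in $U$ that starts in the core stays there.

\begin{lemma}[Redundant linkages]\label{lem:linkage}
Let $U$ be a zone with $e$ exits, and let $L=12n^3e$. The core of $U$ does not contain $e$ vertex-disjoint paths that end at the exits and have at least $L$ junctions each.
\end{lemma}

\begin{proof}
Suppose that such paths exist, and call them \emph{lanes}. We construct admissible parameters with fewer edges.

\emph{Step 1: targets.} For each exit $t$, choose a positive vector $y_t$ close to $h_t$ whose level sets are exactly the classes of $\pi_U$. Assign the value $y_t$ to $t$, and recompute the neurons outside $U$ with their old parameters. If the $y_t$ are close enough, the outputs stay admissible, negative preactivations stay negative, and distinct values of a neuron stay distinct.

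Take two samples in the same class of $\pi_U$. All exits still agree on them. By (P) and induction in topological order, every neuron outside $U$ that agreed on them still does. Thus the new entry values are constant on the classes of $\pi_U$, and the entries reaching any given core neuron still distinguish all classes.

We now identify the samples within each class and work in $\R^r$, where $r$ is the rank. It remains to choose parameters inside $U$ that produce the $y_t$ from the new entry values. Induction in topological order then shows that the whole network takes the planned values, even if some paths leave $U$ and return.

\emph{Step 2: default values.} A \emph{root} is a neuron of $A$ without a parent in $A$. The parents of the roots and of the neurons in $U\setminus A$ are entries or lie in $U\setminus A$. Let the roots and the neurons of $U\setminus A$ act linearly, with generic weights on their existing edges. Every root then carries a positive injective vector. No exit lies in $U\setminus A$.

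Give every other core neuron a \emph{main parent} in $A$, choosing its predecessor on a lane whenever it has one. By default, a neuron copies its main parent and uses no other edge. For each junction, also fix a \emph{side parent} in $A$ different from the main parent.

Starting at $v\in A$ and following main parents, call the first lane neuron encountered, if any, the \emph{anchor} of $v$. A lane neuron is its own anchor. The \emph{territory} of a subpath of a lane is the set of neurons anchored on it. Disjoint subpaths have disjoint territories.

\emph{Step 3: gadgets.} Consider a subpath of a lane with $2n^2$ junctions after its first neuron. Cut it into $n$ consecutive pieces that share their endpoints, each with $2n$ junctions after its first neuron. There are two cases.
\begin{itemize}
    \item In some piece, the side parents of all these $2n$ junctions lie outside the territory of the piece. We call this piece a gadget of type I.
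    \item Every piece has such a junction $v$ whose side parent is anchored at a neuron $u$ of the same piece. We call the whole subpath a gadget of type II.
\end{itemize}

If the side parents of a type I gadget carry given injective vectors, the gadget can produce any positive vector at its last neuron. To see this, use Lemma~\ref{lem:interp}(i). The $j$th junction adds $\beta_jz_j$, its lane predecessor applies $c_j$ up to an invertible affine map, and the other neurons act linearly.

In a type II gadget, each pair $u,v$ is joined by two distinct, internally disjoint routes. One follows the lane. The other follows main-parent edges to the side parent of $v$, and its interior neurons are off the lanes and anchored at $u$. The routes of different pairs have disjoint interiors. Since the graph is simple, one of the two routes has an interior neuron. That route can compute $(h_u-\theta)_+$ while the other carries $h_u$. Suppose that the first neuron of the gadget receives a given injective vector, and give it a large bias. By Lemma~\ref{lem:interp}(ii), the gadget can again produce any positive vector at its last neuron.

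In both cases, only parameters of neurons in the territory of the gadget are changed.

\emph{Step 4: avoiding conflicts.} Let $R=(2n+2)e$. Since $L\ge R(2n^2+1)$, every lane contains $R$ disjoint gadgets. Select one on each lane, independently and uniformly. We require that no selected territory contain either of the following:
\begin{itemize}[nosep]
    \item the main parent of the first neuron of a lane;
    \item one of the $2n$ side parents of a selected type I gadget.
\end{itemize}
A neuron lies in the territory of at most one gadget, and the side parents of a type I gadget lie outside its own territory. The requirement therefore fails with probability at most $(e+2ne)/R<1$. Fix a selection that meets it.

Keep the default parameters outside the selected territories, and plan for the selected gadget on the lane to $t$ to end with the value $y_t$. Start from a core neuron outside the selected territories and follow main parents. An off-lane neuron has the same anchor as its main parent, and the first neuron of a lane has no main parent in a selected territory. Hence we can enter a selected territory only along a lane, at the last neuron of its gadget. Every core neuron outside the selected territories thus copies either a root value or some $y_t$.

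These vectors are injective, and they are known before any gadget is programmed. By Step 3, each selected gadget can produce its $y_t$, which the rest of the lane copies to $t$. The new parameters use only existing edges, and a junction in an unselected gadget now has one parent. This contradicts minimality.
\end{proof}

\begin{lemma}\label{lem:single}
A zone with one exit has fewer than $12n^4$ junctions.
\end{lemma}

\begin{proof}
Every neuron of the zone reaches the exit $t$ inside the zone. By Lemma~\ref{lem:linkage}, every path in the core has fewer than $12n^3$ junctions. Group the junctions by the largest number of junctions on a core path ending at them. If there are at least $12n^4$ junctions, some group contains $n$ of them, and none of these reaches another.

Identify equivalent samples, let $r\le n$ be the rank, and choose $v_1,\dots,v_r$ in that group. Use the default parameters from Step 2 above, with the original entry values. The main parent of $v_j$ then carries an injective vector $z_j$. The vectors $(z_j-\theta)_+$ with $\theta\in\R$ span $\R^r$. We can therefore choose $\theta_1,\dots,\theta_r$ in turn so that the values $h_{v_j}=(z_j-\theta_j)_+$ form a basis.

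Take a tree directed towards $t$ with leaves $v_1,\dots,v_r$. It contains no proper ancestor of any $v_j$. Letting its other neurons act linearly, we reproduce $h_t$ exactly. Each $v_j$ now has one parent, which contradicts minimality.
\end{proof}

\subsection{Bounding the Number of Merges}

\begin{lemma}\label{lem:core}
If a zone has $e$ exits and $J$ junctions, then its core contains at most $4n^2(nJ+e)$ merges.
\end{lemma}

\begin{proof}
Let $m$ be the number of core neurons that are not exits and have at least two children. All children of a core neuron that is not an exit lie in the core $A$. The number of edges inside $A$ is thus at least $|A|-e+m$. By Lemma~\ref{lem:parents}, it is at most $|A|+nJ$. Hence $m\le nJ+e$.

Keep an edge $u\to v$ inside $A$ if $u$ has only one child and $v$ is not a junction. The kept edges partition $A$ into chains. Each chain ends at an exit, at one of the $m$ neurons above, or at a parent of a junction. There are at most $2(nJ+e)$ chains, and Lemma~\ref{lem:chain} applies to each.
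\end{proof}

\begin{proposition}\label{prop:zones}
There are numbers $f_r(e)$, computable from $n$, $r$ and $e$, such that every zone of rank at most $r$ with at most $e$ exits contains at most $f_r(e)$ merges.
\end{proposition}

\begin{proof}
We use induction on $r$ and, for fixed $r$, on $e$. We may take $f_r(0)=0$, since every zone has an exit. We may take $f_1(e)=0$, since no parent is constant. By the induction hypothesis, it suffices to treat a zone $U$ of rank exactly $r$ with exactly $e$ exits. Let $L=12n^3e$.

Call a junction \emph{near} if it starts a path in the core that ends at an exit and contains fewer than $L$ junctions. Call the other junctions \emph{far}. Traced backwards from an exit, a core path has at most $n$ choices at each junction and no choice elsewhere. There are therefore at most $en^L$ near junctions.

By Lemma~\ref{lem:linkage}, there are no $e$ disjoint paths in $U$ from far junctions to exits. By Menger's theorem, some set $C\subseteq U$ with $|C|\le e-1$ meets all such paths. Let
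\[
    U'=\{v\in U:\text{every path in $U$ from $v$ to an exit meets $C$}\}.
\]
This set contains all far junctions. A neuron of $U'\setminus C$ is not an exit of $U$, and all its children lie in $U'$. Hence the exits of $U'$ lie in $C$. The entries of $U'$ are constant on the classes of $\pi_U$, so its rank is at most $r$. It follows that $U$ has at most $en^L+f_r(e-1)$ junctions.

Let $M_j$ be the number of merges $v\in U$ for which $\pi_U(v)$ has at least $j$ classes. Lemma~\ref{lem:core} gives
\begin{equation}\label{eq:top}
    M_r\le4n^2\bigl(n\,(en^L+f_r(e-1))+e\bigr).
\end{equation}
For $j<r$, group the neurons whose partition $\pi_U(v)$ has exactly $j$ classes according to that partition. Each group is a zone of rank at most $j$. An exit of a group is either an exit of $U$ or has a child in $U$ with a strictly finer partition. Such a child is a merge, because a neuron whose only parent lies in $U$ has the same partition as that parent. The groups therefore have at most $E_j:=e+nM_{j+1}$ exits in total, and there are at most $E_j$ groups. Thus
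\begin{equation}\label{eq:down}
    M_j\le M_{j+1}+E_j\,f_j(E_j).
\end{equation}
Starting from \eqref{eq:top} and applying \eqref{eq:down} for $j=r-1,\dots,1$ bounds $M_1$, the number of merges in $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skeleton}]
The non-input neurons form a zone of rank at most $n$ with $q$ exits. Hence the number $F$ of merges is at most $f_n(q)$.

Counting edges by their heads and by their tails shows that the number of inputs, plus the number of neurons with at least two children, is at most $(n-1)F+q$. Call these neurons, the merges and the outputs \emph{branch neurons}. There are at most $nF+2q$ of them. They are joined by at most $2(nF+q)$ paths whose interior neurons have one parent and one child. By \eqref{eq:clamp}, each of these paths can be shortened to at most two interior neurons without changing the output.

We obtain a skeleton with at most $s=6(nF+q)$ neurons and an output within $\varepsilon$ of $Y^*$. Since $\varepsilon$ is arbitrary and there are finitely many skeletons, \eqref{eq:union} follows.

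For the two special cases, Lemmas~\ref{lem:single} and~\ref{lem:core} show that the core of a zone with one exit has $O(n^7)$ merges. In case (b), every merge has an input among its ancestors, and so lies in the core of the zone of all non-input neurons. Thus $F=O(n^7)$.

In case (a), the non-input neurons form $q$ disjoint trees, each a zone with one exit. The exit of such a tree lies in its core. Removing the core leaves $O(n^8)$ subtrees, since each of them feeds a merge of the core. Each subtree is a zone with one exit and smaller rank. Induction on the rank gives $F\le q\,n^{O(n)}$.
\end{proof}

\subsection{Completely Positive Lifting}

We describe all small skeletons by one quadratic system and then lift that system.

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Take $s$ input slots, $s$ linearly ordered hidden slots and $q$ output slots, and place each $H\in\mathcal{H}_s(G)$ in these slots in topological order. Let the vector $\zeta_H$ list the edge indicators $\mu_{uv}\in\{0,1\}$ of $H$ and the values $h_u$ of the input slots. These values are rows of $X$, or zero for unused slots. Set
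\[
    \mathcal{P}:=\operatorname{cone}\bigl\{(1,\zeta_H,\|\zeta_H\|^2):H\in\mathcal{H}_s(G)\bigr\}.
\]
By strict convexity, a point $(1,\zeta,\tau)\in\mathcal{P}$ with $\tau=\|\zeta\|^2$ is one of the generators. Hence $\hat Y\in\bigcup_H\F(H,X)$ if and only if the following system has a solution with $(1,\zeta,\tau)\in\mathcal{P}$:
\begin{equation}\label{eq:quadratic}
\begin{aligned}
    &\tau=\|\zeta\|^2,\qquad(1-\mu_{uv})\,w_{uv}=0,\\
    &\textstyle\sum_uw_{uv}h_u+b_v\one=h_v-\beta_v\circ\beta_v,\quad h_v=\alpha_v\circ\alpha_v,\quad\alpha_v\circ\beta_v=0&&\text{for hidden $v$},\\
    &\textstyle\sum_uw_{uv}h_u+b_v\one=\hat Y_v&&\text{for outputs $v$}.
\end{aligned}
\end{equation}
Let $\xi\in\R^k$ consist of the constant $1$ followed by all these variables. The equations are linear in $W=\xi\xi^\top$. We write $\zeta(W)$, $\tau(W)$ and $\hat Y(W)$ for the corresponding parts of the first row of $W$.

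For $z=(t,\zeta,\tau,\operatorname{vec}W,\operatorname{vec}W',\operatorname{vec}S)$, let $\mathcal{L}z=0$ consist of the linearized equations \eqref{eq:quadratic} and
\[
    W_{00}=t,\qquad\zeta(W)=\zeta,\qquad\tau(W)=\tau,\qquad W'+S=tI,\qquad\operatorname{tr}(W')=t .
\]
Let $\mathcal{R}_Yz=\operatorname{vec}(\hat Y(W)-tY)$.

A solution $\xi$ gives a feasible point $Z=zz^\top$ of \eqref{eq:lift} with the same loss: take $t=1$, $W=\xi\xi^\top$, $W'=W/\|\xi\|^2$ and $S=I-W'$.

Conversely, write a feasible point as $Z=\sum_iz_iz_i^\top$ with $z_i\in\mathbb{K}$. The constraints state that $\sum_it_i^2=1$, $\sum_i\|\mathcal{L}z_i\|^2=0$ and $\sum_i\langle W_i,S_i\rangle=0$. All terms are nonnegative, so $\mathcal{L}z_i=0$ and $W_iS_i=0$ for each $i$. If $t_i>0$, the range of $W_i$ lies in the eigenspace of $W'_i/t_i$ for the eigenvalue $1$. This space has dimension at most one, since $W_i'/t_i$ is positive semidefinite with unit trace. Thus $W_i/t_i=\xi\xi^\top$ for a solution $\xi$, and $z_i$ contributes $t_i^2$ times the loss of a skeleton to the objective. The atoms with $t_i=0$ contribute nonnegative amounts. By \eqref{eq:union}, the two optimal values agree.

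For the algorithmic claims we use two known results. For a fixed directed graph $H$ and a given placement of its vertices in an acyclic graph $G$, one can decide in polynomial time whether the placement extends to a subdivision of $H$ \citep{fortune1980}. For fixed $s$, we can therefore list $\mathcal{H}_s(G)$ and construct $\mathcal{P}$ in polynomial time. Next, the statement that the infimal loss of a given $H$ is at most $\gamma$ is a first-order sentence over the reals, with a bounded number of variables and polynomials of bounded degree. Such sentences are decidable in polynomial time \citep{renegar1992}.
\end{proof}

\subsection{Lower Bounds}

We give each sample a label $\ell\in\{-1,1\}$. A neuron \emph{classifies} a set $\Omega$ of samples, containing both labels, if all its values on one label are strictly larger than all its values on the other. If a monotone function of a vector classifies $\Omega$, then so does the vector. A neuron $u$ classifies $\Omega$ \emph{strongly} if $h_u-h_u^0$ has the sign of the label on $\Omega$, where $h^0_u$ is the value of $u$ on the zero input.

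The construction rests on a small network that can classify only if both of its arguments do. Fourteen samples force this behavior, and all copies of the network can share them.

Start with a labeled set $\Omega$. Add three inputs $x,x',x''$ and fourteen samples, called \emph{probes}, on which all earlier inputs vanish. Let $\Omega'$ be the enlarged set. Put $c(t)=\min\{\max\{t,0\},1\}$ and $\eta=1/10$. The new inputs are defined as follows.
\begin{itemize}
    \item On $\Omega$, we set $x=x'=0$. We set $x''=2-\eta$ if $\ell=1$, and $x''=\eta$ if $\ell=-1$.
    \item On the probes, $(x,x')$ ranges over the seven points $(t,-1)$ and $(-1,t)$ with $t\in\{-1,0,1,2\}$. Each point appears once with each label, and $x''=c(x)+c(x')-\eta\ell$.
\end{itemize}
Let $u$ and $u'$ be neurons that depend only on the earlier inputs. Their \emph{conjunction} is the neuron $g$ in the network with five new hidden neurons and the edges
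\[
    \{u,x\}\to a_1\to a_2\to g,\qquad\{u',x'\}\to a_1'\to a_2'\to g,\qquad x''\to g .
\]

\begin{lemma}\label{lem:and}
If $g$ classifies $\Omega'$, then $u$ and $u'$ both classify $\Omega$, and all three edges into $g$ have nonzero weight. If $u$ and $u'$ classify $\Omega$ strongly, then the new parameters can be chosen so that $h_g-h_g^0=\eta\ell$ on $\Omega'$.
\end{lemma}

\begin{proof}
For the second statement, take $K$ large and let $g$ compute
\[
    c\bigl(K(h_u-h_u^0)+x\bigr)+c\bigl(K(h_{u'}-h_{u'}^0)+x'\bigr)-x''+1 .
\]
This equals $1+\eta\ell$ on $\Omega'$ and $1$ on the zero input.

For the first statement, the preactivation of $g$ classifies $\Omega'$. Hence some affine function of it has the sign of $\ell$. Write this function as $B+B'-\gamma x''$, where $B$ and $B'$ are affine functions of $h_{a_2}$ and $h_{a_2'}$. By \eqref{eq:clamp},
\[
    B=\min\{\max\{\alpha h_u+\lambda x+\kappa,\ m_-\},\ m_+\},
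\]
and $B'$ has the same form. On the probes, $u$ and $u'$ are constant, so $B=\phi(x)$ and $B'=\psi(x')$ for scalar functions $\phi$ and $\psi$.

Comparing two probes with the same $(x,x')$ gives $\gamma>0$, and we normalize $\gamma=1$. Then $|\phi(x)+\psi(x')-c(x)-c(x')|<\eta$ at all seven points. Move a constant between $B$ and $B'$ so that $\psi(-1)=0$. Both $\phi$ and $\psi$ are then within less than $2\eta$ of $c$ at $-1,0,1,2$. In particular, neither is constant.

We have $\lambda\ge\phi(1)-\phi(0)>1-4\eta$ and $\phi(1)>\phi(0)\ge m_-$. If $\phi(2)<m_+$, then $\phi(2)-\phi(1)=\lambda>4\eta$, which is impossible. Hence $m_+=\phi(2)<1+2\eta$. Symmetrically, $m_-=\phi(-1)>-2\eta$. The same argument applies to $B'$.

Thus $B$ and $B'$ lie in $(-2\eta,1+2\eta)$ on \emph{every} sample. On a positive sample of $\Omega$ we have $B+B'>2-\eta$, so both terms exceed $1-3\eta$. On a negative sample we have $B+B'<\eta$, so both are less than $3\eta$. Therefore $B$ and $B'$ classify $\Omega$. On $\Omega$ they are monotone functions of $h_u$ and $h_{u'}$, respectively, which completes the proof.
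\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that we are given a labeled set $\Omega_0$ and a network with $2^D$ distinguished neurons, called \emph{tests}. Join the tests by a complete binary tree of conjunctions. All conjunctions on one level use the same three inputs and the same fourteen probes. Attach the output to the last conjunction, and let $Y$ be the vector of labels. Then $n=|\Omega_0|+14D$.

If all tests classify $\Omega_0$ strongly for some parameters, then $Y\in\F(G,X)$ by Lemma~\ref{lem:and}. Conversely, if $\|\hat Y-Y\|_F<1$, then the output classifies all samples. By the same lemma, every test classifies $\Omega_0$, and every conjunction has three incoming edges of nonzero weight.

(a) Let $\Omega_0$ have two samples and one input equal to the label. Let each test have this input as its only parent. The tests can classify strongly, so $Y\in\F(G,X)$. Every realization with error less than $1$ has at least $2^D-1$ merges. Subdivision creates no merges, and the claim follows.

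(b) We reduce from monotone 3-SAT, in which every clause has only positive or only negative literals. This problem is NP-hard \citep{gold1978}. Let $\Omega_0=\{-3,\dots,3\}$, with label $1$ on the odd numbers and $-1$ on the even ones. Put
\[
    T_0=\{-1,0,1\},\qquad T_+=\{2,3\},\qquad T_-=\{-3,-2\}.
\]
There are five inputs on $\Omega_0$. The input $\chi$ equals the sample itself, and $\iota$ equals $1$. For each of the three sets $T$, the input $\nu_T$ is zero on $T$ and equals the label elsewhere.

For each variable $i$, create a neuron $v_i$ with parent $\chi$, and a test with parents $v_i,\chi,\iota,\nu_{T_0}$. For each clause, create a test whose parents are $\iota$, the neurons $v_i$ of its variables, and $\nu_{T_+}$ or $\nu_{T_-}$ according as the clause is positive or negative. Duplicate tests until their number is a power of two.

Given a satisfying assignment, let $h_{v_i}=(\chi)_+$ for true variables and $h_{v_i}=(-\chi)_+$ for false ones. Up to a bias, let each variable test compute $|\chi|-\iota/2+K\nu_{T_0}$, which is possible because $|\chi|=2h_{v_i}\mp\chi$. Let each clause test compute $h_{v_i}-5\iota/2+K\nu_{T_\pm}$, where $i$ satisfies the clause. For large $K$, all tests classify strongly.

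Conversely, suppose that all tests classify $\Omega_0$. The labels on $T_0$ are $1,-1,1$, so $h_{v_i}$ is not affine on $T_0$. Its preactivation therefore changes sign inside $(-1,1)$. Declare $i$ true if this preactivation is increasing. Then $h_{v_i}$ vanishes on $T_-$ if $i$ is true, and on $T_+$ if $i$ is false. A positive clause test distinguishes the two samples of $T_+$, so one of its variables is true. Likewise, every negative clause has a false variable.

The architecture has size linear in the formula, and $n=7+14D$ and $d=5+3D$ are logarithmic in it.
\end{proof}

\begin{remark}[Consequence for convex reformulations]
By part (b), an algorithm for \eqref{eq:train} with running time $|G|^{2^{o(n)}}$ would contradict the exponential time hypothesis \citep{impagliazzo2001}. A rational program of the form \eqref{eq:lift}, with order $p$, encoding length $N$ and $\mathcal{P}$ given by generators, can be solved in time $N^{p^{O(1)}}$. Indeed, Carath\'eodory's theorem reduces it to that many sentences, each with two quantifier blocks and $p^{O(1)}$ variables, to which the algorithm of \citet{renegar1992} applies. Under the same hypothesis, no exact reformulation of this form with order $2^{o(n)}$ can therefore be constructed in time $|G|^{2^{o(n)}}$.
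\end{remark}

\section{Conclusion}

Exact convex reformulations with a lifted dimension independent of the network exist for every ReLU architecture. In place of the collapse to two layers that is available for linear networks, they rest on a reduction to finitely many skeletons of bounded size. The number of samples then governs the complexity of training with a fixed number of outputs. The optimal value is tractable for constantly many samples and NP-hard for logarithmically many.

The growth rate of $s(n,q)$ for general graphs remains open. We have determined it up to a logarithm in the exponent for out-degree one, and we know of no architecture that requires more than $q\,2^{O(n\log n)}$ neurons. It is also open whether \eqref{eq:union} holds without closures, and whether the degree of the polynomial running time can be made independent of $n$ and $q$.

\end{document}
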